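# Linear Programs with a Fixed Number of Distinct Matrix Coefficients Are Solvable in Strongly Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper bounds the work needed to solve a linear program whose matrix has been changed. Suppose an integer matrix is moved along a fixed number of integer directions by arbitrary real amounts, and a real matrix of fixed rank is added. We show that an interior solution, and hence the optimal partition, can be found in a number of arithmetic operations that is polynomial in the size of the integer matrices and independent of all the real data. In particular, an $m\times n$ linear program whose matrix has $k$ distinct entries is solvable in $(m+n)^{O(k)}$ operations, which is strongly polynomial for fixed $k$. The proof rests on an algorithm, valid for every real matrix, whose work depends on how many orders of magnitude the tableau entries occupy and not on how far apart they lie. For the same class of matrices and directions, we decide whether a direction is admissible and find the partition it leads to. For directions of rank one, we also find the exact range of that partition.

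**Keywords:** linear programming, sensitivity analysis, optimal partition, interior solution, strongly polynomial algorithm.

## 1 Introduction

We study the dual pair of linear programs

$$\min\{cx: x\ge 0,\ Ax\ge b\}\qquad\qquad \max\{yb: y\ge 0,\ yA\le c\},$$

where $A$ is a real $m\times n$ matrix and the *rim data*, $b$ and $c$, are arbitrary real vectors.

Greenberg [8] asked what happens to the optimal partition when $A$ is replaced by $A+\theta\,\delta A$. Does the program still have a solution? Over what range does the partition persist? If it changes at once, what is the range of the new one? For rim changes, Tardos's theorem [15] shows that the size of the change does not affect the cost of solving again: the number of arithmetic operations is polynomial in the bit size of $A$ alone. For matrix changes this bound grows with the number of digits of $\theta$, and it says nothing when $\theta$ is irrational.

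We remove that dependence. Let

$$A=\Lambda_1\left(E^0+\theta_1E^1+\dots+\theta_kE^k+R\right)\Lambda_2, \tag{1}$$

where the $E^a$ are integer matrices with entries at most $2^L$ in absolute value, the $\theta_a$ are real, $R$ is real with rank at most $r$, and $\Lambda_1,\Lambda_2$ are real nonsingular diagonal matrices. Our main result is the following.

> For fixed $k$ and $r$, a linear program with matrix (1) can be solved in a number of arithmetic operations polynomial in $m$, $n$ and $L$. The algorithm is given only $A$, $b$ and $c$, not the representation (1).

This answers Smale's ninth problem [14] affirmatively for matrices with a fixed number of distinct entries. The result follows from two theorems about a quantity $\nu(A)$, the largest number of binary orders of magnitude taken by one position of the simplex tableau over all bases. Theorem 1 bounds $\nu(A)$ uniformly over the family (1). Theorem 2 solves every linear program in $(m+n)^{O(1)}\nu(A)^3$ operations.

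Several extensions of Tardos's theorem precede this one. Norton, Plotkin and Tardos [11] allow a fixed number of arbitrary rows and columns, which corresponds to $R$; our directions $E^a$ may have full rank. Adler and Beling [1] allow algebraic coefficients, at a cost that depends on their degree and size. Frank and Tardos [7] replace a real vector by a short one while preserving the signs of small linear forms, but subdeterminants are not linear in the $\theta_a$. Vavasis and Ye [16] replace bit size by $\log\bar\chi_A$, the logarithm of a condition number, and Dadush, Huiberts, Natura and Végh [4] improve this to its infimum $\log\bar\chi^*_A$ over scalings. We have $\nu(A)\le 1+2\log_2\bar\chi^*_A$, whereas $\bar\chi^*_A$ is unbounded on (1) already for $k=1$. Thus Theorem 2 contains the polynomial bounds of [4, 15, 16], though with larger exponents, and covers strictly more matrices.

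The closest work on the algorithmic side is that of Allamigeon, Dadush, Loho, Natura and Végh [2]. They bound the iterations of an interior point method by the *straight line complexity* of the central path. Dadush, Koh, Natura, Olver and Végh [5, 6] add initialization and rounding, and obtain a strongly polynomial algorithm for matrices with two nonzeros per column. Part (a) of the proof of our Lemma 5 is in effect a bound on straight line complexity, obtained through circuits as in [5], so their framework offers another route from that point. We give a direct method because it is short and works over any ordered field, which we use for infinitesimal changes. To our knowledge, the bound in terms of $\nu(A)$ and its consequences for (1) are new.

Section 2 gives the background. Section 3 bounds $\nu(A)$, and Section 4 presents the algorithm. Section 5 returns to Greenberg's questions, and Section 6 gives an example.

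## 2 Technical Background

Let $s=Ax-b$ and $d=c-yA$. An *interior solution* is an optimal pair with $x+d^T>0$ and $s+y^T>0$. One exists whenever there is an optimal solution, and its supports form the *optimal partition*. Following [8], a direction $\delta A$ is *admissible* if the program with matrix $A+\theta\,\delta A$ has an optimal solution for all sufficiently small $\theta\ge0$. The range of $\theta$ over which the optimal partition does not change is denoted $\tau(\delta A)$.

An *operation* is an addition, subtraction, multiplication, division or comparison. An algorithm is *strongly polynomial* if its number of operations is polynomial in $m$ and $n$ and, on rational input, all numbers it computes have encoding length polynomial in that of the input. In Sections 2–4 the data may lie in any ordered field $\mathbb F$.

It is convenient to write a dual pair as

$$u\in u^0+W,\quad u\ge0,\qquad\qquad v\in v^0+W^\perp,\quad v\ge 0,$$

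where $W$ is a subspace of $\mathbb F^N$. For the programs above, $u=(x,s)$, $v=(d,y)$, and $W$ is $W_A=\{(x,Ax)\}$. We write $uv$ for the componentwise product, $u\cdot v$ for the inner product, and $e$ for a vector of ones. A feasible pair is optimal if and only if $u\cdot v=0$. Any two feasible pairs satisfy $(u-u')\cdot(v-v')=0$, that is,

$$u\cdot v'+u'\cdot v=u\cdot v+u'\cdot v'. \tag{2}$$

A nonzero vector of a subspace is *elementary* if its support is minimal. Every $w\in W$ has a *conformal decomposition*: it is a sum of at most $N$ elementary vectors, each nonzero entry of which has the sign of the corresponding entry of $w$ [13].

A *basis* is a set $I$ of coordinates, with complement $J$, such that $W=\{h: h_I=Th_J\}$ for some matrix $T$, called its *tableau*. Then $W^\perp=\{f: f_J=-T^Tf_I\}$. For $i\ne j$, let $Q_{ij}$ be the set of nonzero values of $|T_{ij}|$ over all bases with $i\in I$ and $j\in J$. Put $Q_{ii}=\{1\}$.

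Each column of a tableau gives an elementary vector of $W$. Conversely, an elementary vector with $h_j\ne0$ arises from column $j$ of any basis that contains the rest of its support. The same holds for $W^\perp$ with rows. Hence, for $i\ne j$,

$$Q_{ij}=\{|h_i/h_j|\}=\{|f_j/f_i|\}, \tag{3}$$

where $h$ and $f$ run over the elementary vectors of $W$ and $W^\perp$ that are nonzero at both $i$ and $j$.

An *octave* is an interval $[\alpha,2\alpha]$ with $\alpha>0$. Define $\nu(W)$ to be the least number such that each $Q_{ij}$ can be covered by $\nu(W)$ octaves, and put $\nu(A)=\nu(W_A)$.

Scaling rows and columns of $A$ multiplies each $Q_{ij}$ by a constant, so it leaves $\nu(A)$ unchanged. The condition number $\bar\chi_A$ is the largest norm of $B^{-1}[A\ \ {-\mathrm I}]$ over nonsingular $m\times m$ submatrices $B$ of $[A\ \ {-\mathrm I}]$. Since $Q_{ji}$ consists of the reciprocals of $Q_{ij}$, we have $Q_{ij}\subseteq[1/\bar\chi_A,\bar\chi_A]$. This gives $\nu(A)\le1+2\log_2\bar\chi^*_A$.

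## 3 Tableaux under Matrix Change

As $\theta$ varies, any of exponentially many subdeterminants can approach zero, so the spread of the tableau entries has no uniform bound. For each $\theta$, however, they occupy few octaves. The reason is a counting lemma from fractional combinatorial optimization, whose case $H=1$ is due to Goemans and appears in Radzik [12].

**Lemma 1** *Let $w_1,\dots,w_D\in\mathbb F$ and let $H\ge1$ be an integer. The nonzero numbers $|\sum_l h_lw_l|$, with integers $|h_l|\le H$, can be covered by $2D\log_2(6DH)$ octaves.*

*Proof:* Let $\alpha_1$ be the least of these numbers, and let $\alpha_{j+1}$ be the least one exceeding $2\alpha_j$. If this process stops at $\alpha_q$, the $q$ octaves $[\alpha_j,2\alpha_j]$ form a cover. Each $\alpha_j$ exceeds the sum of its predecessors, so the $2^q$ subset sums are distinct. Each subset sum is an integer combination of the $w_l$ with coefficients at most $qH$ in absolute value. Thus $2^q\le(3qH)^D$. With $\xi=q/D$, this gives

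$$\xi\le\log_2\xi+\log_2(3DH)\le \xi/2+\log_2(6DH).\qquad\square$$

**Theorem 1** *Let $A$ have the form (1), with $\theta_a$, $R$, $\Lambda_1$, $\Lambda_2$ over any ordered field, and put*

$$D=(mn+1)^r\prod_{a=1}^k\left(1+\operatorname{rank}E^a\right).$$

*Then $\nu(A)\le 2q^2$, where $q=O\big(D\log D+Dn(L+\log(2n(k+1)))\big)$.*

*Proof:* We may omit the scalings. Write $E(\theta)=E^0+\sum_a\theta_aE^a$. A square subdeterminant of $E(\theta)$ is an integer polynomial in $\theta$. Its degree in $\theta_a$ is at most $\operatorname{rank}E^a$, and its coefficients are at most $H=n!\,((k+1)2^L)^n$ in absolute value.

Expand a subdeterminant of $E(\theta)+R$ as a signed sum of products of a subdeterminant of $R$ and the complementary subdeterminant of $E(\theta)$. Only subdeterminants of $R$ of order at most $r$ contribute. There are at most $(mn+1)^r$ of them, counting the empty one as 1, and each occurs at most once in the expansion.

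Let the $w_l$ be the products of these subdeterminants with the monomials in $\theta$ that obey the degree bounds. There are at most $D$ products. Every subdeterminant of $A$ is an integer combination of them with coefficients at most $H$ in absolute value. By Lemma 1, the absolute values of the nonzero subdeterminants lie in $q\le 2D\log_2(6DH)$ octaves.

By Cramer's rule, each tableau entry is, up to sign, a quotient of two subdeterminants of $A$. The quotients from one pair of octaves lie in two octaves. $\square$

## 4 Reaching an Interior Solution

We follow the central path with short steps. When the path is far from every order of magnitude at which it can turn, one tableau supplies a long step.

Throughout this section $N\ge2$ and $\Gamma=N^C$, where the integer $C$ is a sufficiently large absolute constant. We write $\alpha\lesssim\beta$ if $\alpha\le N^{O(1)}\beta$, with an absolute exponent that does not depend on $C$. We write $\alpha\approx\beta$ if both $\alpha\lesssim\beta$ and $\beta\lesssim\alpha$.

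For a feasible pair with $u,v>0$ and for $\mu>0$, define the *proximity*

$$\pi(u,v,\mu)=\sum_i|u_iv_i/\mu-1|.$$

Until Theorem 2, the data consist of a matrix whose kernel is $W$ and a positive starting triple with $\pi(u^0,v^0,\mu^0)\le1/4$.

Call a number *short* if it is the quotient of two integer polynomials in the data, each of degree $N^{O(1)}$ and with coefficients of $N^{O(1)}$ bits. Sums and products of $N^{O(1)}$ short numbers or matrices are short, with a larger exponent. So are determinants of short matrices and the entries formed in Gaussian elimination on them.

We need three routines. The first is the usual Newton step [17].

**Lemma 2** *For $u,v>0$ and any vector $w$, there is a unique $(\Delta u,\Delta v)\in W\times W^\perp$ with $v\,\Delta u+u\,\Delta v=w$. It satisfies*

$$\sum_iu_iv_i\left[(\Delta u_i/u_i)^2+(\Delta v_i/v_i)^2\right]=\sum_i\frac{w_i^2}{u_iv_i}. \tag{4}$$

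*If $\pi(u,v,\mu)\le1/4$ and $w=\mu e-uv$, then $(u+\Delta u,v+\Delta v)$ is positive and has proximity at most $1/24$ for $\mu$.*

*Proof:* Square the $i$-th equation, divide by $u_iv_i$, and sum, using $\Delta u\cdot\Delta v=0$. This gives (4), which also shows that the square linear system is nonsingular. In the last assertion $u_iv_i\ge3\mu/4$, so the right side of (4) is at most $\mu/12$. Hence $|\Delta u_i|\le u_i/3$, $|\Delta v_i|\le v_i/3$, and $\sum_i|\Delta u_i\Delta v_i|\le\mu/24$. The new products are $\mu+\Delta u_i\Delta v_i$. $\square$

The second routine is Knuth's choice of a basis [10].

**Lemma 3** *Given $u>0$, one can find in $N^{O(1)}$ operations a basis whose tableau satisfies $|T_{ij}|u_j/u_i\le2$ for all $i\in I$, $j\in J$.*

*Proof:* Take a matrix of full row rank with kernel $W$, and multiply column $j$ by $u_j$ for each $j$. Process the rows in order: divide the current row by an entry of largest absolute value, and eliminate that column from the later rows. The result has entries in $[-1,1]$ and a basis of determinant $\pm1$. While the scaled tableau has an entry exceeding 2 in absolute value, pivot on it. Each pivot at least doubles the absolute determinant of the basis, which cannot exceed $N!$. $\square$

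The third routine keeps the numbers small, in the spirit of the rounding in [5, 6]. It also extracts a short part of the iterate. Define

$$K=\{(u,v,\kappa)\ge0:\ u\in\kappa u^0+W,\ v\in\kappa v^0+W^\perp\}.$$

**Lemma 4** *Given a positive feasible pair of proximity at most $1/24$ for $\mu$, one can find in $N^{O(1)}$ operations two short vectors $z^\circ=(u^\circ,v^\circ,\kappa^\circ)$ and $z^\infty$ in $K$ with the following property. If $z^\circ+\mu z^\infty$ is scaled to the form $(u,v,1)$, then*

$$u,v>0,\qquad \pi(u,v,\mu)\le1/16,\qquad z^\circ\le(u,v,1),\qquad 1-\kappa^\circ\lesssim1/\Gamma .$$

*Proof:* Define the linear function $g(u,v,\kappa)=u\cdot v^0+u^0\cdot v-\kappa\,u^0\cdot v^0$. Orthogonality gives, for $z,z'\in K$,

$$u\cdot v'+u'\cdot v=\kappa\,g(z')+\kappa' g(z). \tag{5}$$

Let $z$ be the given pair with last coordinate 1. Then $g(z)$ is its inner product, so $g(z)\le2N\mu$. Equation (5) also shows that $g\ge0$ on $K$, and that $g>0$ at nonzero points of $K$ with $\kappa=0$.

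The cone $K$ is the nonnegative part of a subspace, so $z=\sum_l\lambda_lz^l$ with $\lambda_l>0$ and at most $2N+1$ nonnegative elementary vectors $z^l$. To find one of them, choose an elementary vector $h$ supported within the current vector. If the two are not proportional, subtract a multiple of $h$ that keeps the current vector nonnegative and shrinks its support, and repeat. Subtract from $z$ the largest possible multiple of the elementary vector so reached, and continue with the remainder. Every step has the form $z\mapsto z-(z_i/h_i)h$, which is a linear map with short entries.

Call $z^l$ *low* if $g(z^l)\le\Gamma\mu\kappa^l$, and then normalize it so that $\kappa^l=1$. Otherwise call it *high*, and normalize it so that $g(z^l)=\mu$. Low vectors are short, and high vectors are $\mu$ times short vectors. Every weight satisfies $\lambda_l\le2N$. The high vectors contribute at most $g(z)/(\Gamma\mu)\le2N/\Gamma$ to the last coordinate of $z$. Applying (5) to $z$ and $z^l$ gives

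$$z^l\le2(\Gamma+2N)\,z.$$

By binary search, round each $\lambda_l$ down to a multiple of $\Gamma^{-2}$. Let $z^\circ$ be the resulting sum of low terms and $\mu z^\infty$ the sum of high terms. Then

$$(1-\omega)z\le z^\circ+\mu z^\infty\le z\qquad\text{with }\omega\lesssim1/\Gamma.$$

The four assertions follow when $C$ is large. $\square$

Each iteration of the algorithm begins with a positive feasible pair and a value $\mu$ such that $\pi(u,v,\mu)\le1/4$.

1. Take the Newton step of Lemma 2 and then apply Lemma 4. Call the results $(u,v)$ and $(u^\circ,v^\circ,\kappa^\circ)$.
2. Solve the system of Lemma 2 with $w=-uv$. Put $P=\{i:\Delta u_i>-u_i/2\}$, and let $Z$ be its complement.
3. Find a basis $I$ by Lemma 3. Define $\bar u\in u^0+W$ and $\bar v\in v^0+W^\perp$ by
$$\bar u_j=\begin{cases}u^\circ_j& j\in J\cap P\\ 0& j\in J\cap Z\end{cases}\qquad\qquad \bar v_i=\begin{cases}v^\circ_i& i\in I\cap Z\\ 0& i\in I\cap P.\end{cases}$$
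4. If $\bar u,\bar v\ge0$, $\bar u\bar v=0$ and $\bar u+\bar v>0$, stop and return $(\bar u,\bar v)$.
5. Put $\hat\mu=16\sum_i|\bar u_i\bar v_i|$, $t=\hat\mu/\mu$, and $(\hat u,\hat v)=(1-t)(\bar u,\bar v)+t(u,v)$. If $0<t\le1/2$, $\hat u,\hat v>0$ and $\pi(\hat u,\hat v,\hat\mu)\le1/4$, continue with $(\hat u,\hat v,\hat\mu)$. Otherwise keep $(u,v)$ and divide $\mu$ by $1+\frac1{8N}$.

In the last case the new proximity is at most $(1+\frac1{8N})\frac1{16}+\frac18\le\frac14$. The iteration is therefore well defined, and whatever it returns is an interior solution.

For the analysis, fix an optimal pair $(u^*,v^*)$. A *critical value* is a positive number of the form

$$v^*_{i'}\,\rho_1\rho_2\rho_3\,u^*_{j'},\qquad \rho_1\in Q_{i'i},\quad\rho_2\in Q_{ij},\quad\rho_3\in Q_{jj'},$$

for any indices $i',i,j,j'$. The algorithm does not know these values. Nevertheless, it crosses a long interval that is free of them in one step.

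**Lemma 5** *Suppose no critical value lies in $[\mu/\Gamma,\Gamma\mu]$. Let $\mu_-$ be the largest critical value below $\mu$, or $0$ if there is none. Then the iteration either stops or ends with a new parameter in $(0,\Gamma\mu_-]$.*

*Proof:* Put $\varepsilon=1/\Gamma$ and $\eta=\mu_-/\mu\le\varepsilon$. Let $(u,v)$ be the pair produced in step 1. By (2),

$$u\cdot v^*+u^*\cdot v=u\cdot v\le2N\mu .$$

In particular, $u^*\lesssim u$ and $v^*\lesssim v$ componentwise.

*(a) There is a feasible pair with small gap that agrees closely with one member of each pair $(u_i,v_i)$.*

Decompose $u-u^*$ conformally. If a term $h$ has $h_j<0$, then $|h_j|\le u^*_j$, and so $v^*_j=0$. Hence $v^*\cdot h$ is a sum of nonnegative terms. The sum of $v^*\cdot h$ over all $h$ is at most $2N\mu$. Define

$$\lambda(h)=\max\{|h_j|/u^*_j: h_j<0\}\in[0,1],$$

with $\lambda(h)=0$ if $h\ge0$.

If $\lambda(h)$ and $v^*\cdot h$ are both positive, then by (3) the largest term of $v^*\cdot h/\lambda(h)$ is a critical value. It is therefore at most $\mu_-$ or at least $\Gamma\mu$. It follows that every $h$ satisfies

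$$v^*\cdot h\le N\mu_-\lambda(h)\qquad\text{or}\qquad\lambda(h)\le\varepsilon\,(v^*\cdot h)/\mu .$$

Call $h$ *cheap* if the first inequality holds. Let $u'$ be $u^*$ plus the cheap terms, and put $u''=u-u'\in W$. By conformality, each coordinate of $u'$ lies between those of $u^*$ and $u$. Thus

$$u'\ge0,\qquad u'\cdot v^*\le N^2\mu_-,\qquad|u''|\lesssim u,\qquad -u''\le2N\varepsilon u^*\lesssim\varepsilon u .$$

Split $v=v'+v''$ in the same way.

By (2), $u'\cdot v'\le2N^2\mu_-$. Also $u''\cdot v''=0$, and every negative term of this sum has absolute value $\lesssim\varepsilon\mu$. Hence all its terms do. With $\alpha_i=u'_i/u_i\ge0$ and $\beta_i=v'_i/v_i\ge0$, we obtain

$$\alpha_i\beta_i\lesssim\eta,\qquad|(1-\alpha_i)(1-\beta_i)|\lesssim\varepsilon,\qquad|\alpha_i+\beta_i-1|\lesssim\varepsilon ,$$

where the third bound follows from the first two. So each index satisfies exactly one of

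$$|\alpha_i-1|\lesssim\varepsilon\ \text{ and }\ \beta_i\lesssim\eta, \tag{6}$$

$$|\beta_i-1|\lesssim\varepsilon\ \text{ and }\ \alpha_i\lesssim\eta. \tag{7}$$

*(b) Condition (6) holds on $P$, and (7) holds on $Z$.*

For the direction of step 2, the pair $(\Delta u+u'',\Delta v+v'')$ solves the system of Lemma 2 with $w_i=u_iv_i(1-\alpha_i-\beta_i)$. By (4), $|\Delta u_i/u_i+1-\alpha_i|\lesssim\varepsilon$, which proves the claim.

*(c) For $i\in I\cap Z$ and $j\in J\cap P$, we have $|T_{ij}|u_j/u_i\lesssim\eta$.*

For any cheap $h$ we have $v\cdot h=v^*\cdot h$. Therefore

$$h_jv_j\le v^*\cdot h+\lambda(h)\,u^*\cdot v\lesssim\lambda(h)\mu,$$

that is, $h_j\lesssim\lambda(h)u_j$.

Since $j\in P$, we have $u_j\le2u'_j$. So either $u_j\approx u^*_j$, or $u_j\lesssim h_j$ for some cheap $h$. In the latter case $\lambda(h)>0$ and

$$u_j\lesssim h_j\le h_j/\lambda(h)\lesssim u_j.$$

In both cases $u_j\approx\rho_3u^*_{j'}$ for some $j'$ and some $\rho_3\in Q_{jj'}$. Symmetrically, by (3), $v_i\approx v^*_{i'}\rho_1$ for some $i'$ and some $\rho_1\in Q_{i'i}$.

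If $T_{ij}\ne0$, it follows that

$$|T_{ij}|u_j/u_i\approx|T_{ij}|u_jv_i/\mu\approx\gamma/\mu$$

for a critical value $\gamma$. The left side is at most 2, so $\gamma<\Gamma\mu$. By hypothesis, then, $\gamma\le\mu_-$.

*(d) For $j\in P$ we have $0\le u_j-u_j^\circ\lesssim\varepsilon u_j$, and for $i\in Z$ we have $0\le v_i-v^\circ_i\lesssim\varepsilon v_i$.*

Since $u^\circ-\kappa^\circ u\in W$ and $v''\in W^\perp$,

$$(u-u^\circ)\cdot v''=(1-\kappa^\circ)\,u\cdot v''\lesssim\varepsilon\mu .$$

As $0\le u-u^\circ\le u$, every negative term on the left has absolute value $\lesssim\varepsilon\mu$. So every term is $\lesssim\varepsilon\mu$. For $j\in P$ we have $v''_j\ge v_j/2$, which gives the first claim. The second is symmetric.

*(e) The long step is accepted.*

The vector $\bar u-u'$ lies in $W$. By (b) and (d), its coordinates are, in absolute value, $\lesssim\varepsilon u_j$ on $J\cap P$ and $\lesssim\eta u_j$ on $J\cap Z$. Compute its remaining coordinates from the tableau. By Lemma 3 and (c), they are $\lesssim\varepsilon u_i$ on $I\cap P$ and $\lesssim\eta u_i$ on $I\cap Z$.

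The same argument applies to $\bar v-v'\in W^\perp$, because $|T_{ij}|v_i/v_j$ is within a factor 2 of $|T_{ij}|u_j/u_i$. Consequently,

$$|\bar u_i-u_i|\lesssim\varepsilon u_i,\quad|\bar v_i|\lesssim\eta v_i\quad(i\in P);\qquad\quad|\bar v_i-v_i|\lesssim\varepsilon v_i,\quad|\bar u_i|\lesssim\eta u_i\quad(i\in Z). \tag{8}$$

Thus $\hat\mu\lesssim\mu_-$. If $\hat\mu=0$, then $\bar u$ is positive on $P$ and zero on $Z$, and $\bar v$ is the reverse, so step 4 stops.

Otherwise $0<t\le1/2$ and $\hat\mu\le\Gamma\mu_-$. The identity

$$\hat u\hat v=t\,uv+(1-t)\,\bar u\bar v-t(1-t)(u-\bar u)(v-\bar v)$$

and (8) give

$$\pi(\hat u,\hat v,t\mu)\le\tfrac1{16}+\tfrac1{16}+N^{O(1)}\varepsilon\le\tfrac14.$$

In particular, each product $\hat u_i\hat v_i$ is positive. By (8) one of its factors is positive, so both are. Step 5 therefore accepts $(\hat u,\hat v,\hat\mu)$. $\square$

**Lemma 6** *Let $\nu=\nu(W)$. The algorithm stops after $O(N^5\nu^3\log N)$ iterations of $N^{O(1)}$ operations each. Moreover:*

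*(S) Every number it computes is a quotient of integer polynomials in the data, of degree $N^{O(1)}$ and with coefficients of $(N\nu)^{O(1)}$ bits.*

*Proof:* The critical values lie in at most $N^4\nu^3$ intervals $[\alpha,8\alpha]$. Enlarge each to $[\alpha/\Gamma,8\alpha\Gamma]$. Every iteration divides $\mu$ by at least $1+\frac1{8N}$, so $O(N\log N)$ iterations start in any one enlarged interval.

An iteration that starts outside all enlarged intervals satisfies the hypothesis of Lemma 5. It either stops or carries $\mu$ from above one of the endpoints $8\alpha\Gamma$ to at most that endpoint. This can happen only once for each endpoint, which proves the count.

For (S), observe that $z^\circ$, $z^\infty$, $T$, $\bar u$, $\bar v$ and $\hat\mu$ are built from the data, a choice of elementary vectors and index sets, and integers at most $2N\Gamma^2$. They are therefore short, with exponents that do not depend on the iteration. Each $\mu$ is $\mu^0$ or an earlier $\hat\mu$, multiplied by $(8N/(8N+1))^l$, where $l$ is at most the number of iterations.

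Every other number in an iteration is obtained from these quantities, for the present and preceding iterations, in a bounded number of stages. Each stage is a Gaussian elimination, a quotient, or a sum or product of $N^{O(1)}$ numbers or matrices. This gives (S). $\square$

It remains to supply a starting point.

**Theorem 2** *There is a deterministic algorithm that, given $A$, $b$, $c$ over any ordered field, decides whether the linear program is infeasible, unbounded or solvable, and in the last case returns an interior solution. It uses $(m+n)^{O(1)}\nu(A)^3$ operations, needs no estimate of $\nu(A)$, and satisfies (S). On rational input, all numbers it computes have polynomial encoding length.*

*Proof:* Order the field $\mathbb F(M)$ of rational functions so that $M$ exceeds every element of $\mathbb F$. Over this field, consider

$$\min\{cx+Me\cdot a:\ Ax+a\ge b,\ 0\le x\le Me,\ a\ge0\}$$

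and its dual,

$$\max\{yb-Me\cdot w:\ yA-w\le c,\ 0\le y\le Me,\ w\ge0\}.$$

In subspace form, $N=2(m+n)$ and

$$u=(x,\ a,\ Ax+a-b,\ Me-x),\qquad v=(c-yA+w,\ Me-y,\ y,\ w).$$

Start with every entry of $x$ and $y$ equal to $M/2$, every entry of $a$ and $w$ equal to $M^2$, and $\mu^0=M^3/2$. The proximity is infinitesimal.

Here $W=\{(x,a,Ax+a,-x)\}$. For each row $i$, it contains the vector with ones at $a_i$ and at the $i$-th surplus, and zeros elsewhere. An elementary vector that is not a multiple of one of these uses at most one of those two coordinates for each $i$. Its image $(x,Ax)$ is then elementary in $W_A$, since a vector of smaller support in $W_A$ would lift to one of smaller support in $W$. By (3), $\nu(W)\le\nu(A)$. Lemma 6 therefore yields an interior solution of the enlarged pair.

Suppose the original program has an optimal pair over $\mathbb F$. That pair, with $a=0$ and $w=0$, is optimal for the enlarged programs and has $x<Me$ and $y<Me$. Complementary slackness then forces $a=0$ and $w=0$ in the solution we found.

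Conversely, if our solution has $a=0$ and $w=0$, it is an interior solution of the original pair over $\mathbb F(M)$. Replace $M$ by an element of $\mathbb F$ so large that every numerator and denominator has the sign of its leading coefficient; Cauchy's bound provides one. This gives an interior solution over $\mathbb F$. When there is no optimal solution, a second run with $c=0$ decides primal feasibility.

To compute in $\mathbb F(M)$, store each element in lowest terms with a monic denominator. By (S), the degrees in $M$ are $N^{O(1)}$. The reduced form $f/g$ of a fraction $F/G$ is the unique solution of $Fg=Gf$ with $g$ monic of least degree. This is a linear system in the coefficients, which we solve by Gaussian elimination, trying the degrees in turn. So one operation in $\mathbb F(M)$ costs $N^{O(1)}$ operations in $\mathbb F$. By Cramer's rule for this system, (S) passes to the stored coefficients, and hence to all numbers computed in $\mathbb F$.

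Finally, for rational input of encoding length $\ell$, the nonzero tableau entries have absolute values between $2^{-O(\ell)}$ and $2^{O(\ell)}$. Thus $\nu(A)=O(\ell)$, and (S) gives the last assertion. $\square$

Theorems 1 and 2 together give the main result.

**Corollary 2.1** *If $A$ has the form (1), the linear program is solved in a number of operations polynomial in $m$, $n$, $L$ and*

$$(mn+1)^r\prod_{a=1}^k(1+\operatorname{rank}E^a).$$

*The bound does not depend on $\theta$, on the entries of $R$, $\Lambda_1$, $\Lambda_2$, or on $b$ and $c$. For fixed $k$ and $r$ it is polynomial in $m$, $n$ and $L$.*

*Proof:* Discard any $E^a=0$ with $a\ge1$, so that $k\le\log_2D$ in Theorem 1, and apply Theorem 2. $\square$

For example, the bound remains polynomial when $O(\log(m+n))$ entries of an integer matrix are replaced by arbitrary real numbers, since each replacement is a direction of rank one.

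**Corollary 2.2** *If the nonzero entries of $A$ have at most $k\ge1$ distinct absolute values, the linear program is solved in $(m+n)^{O(k)}$ operations, for all real $b$ and $c$. For fixed $k$ the algorithm is strongly polynomial.*

*Proof:* Let the $\theta_a$ be those values, and let $E^a$, with entries $0,\pm1$, record their positions and signs. $\square$

## 5 The New Partition and Its Range

We now return to the questions of [8]. In this section $k$ and $r$ are fixed, and $A$ is a real matrix of the form (1) with $\Lambda_1$ and $\Lambda_2$ equal to identity matrices. We assume the program has an optimal solution. As in Jeroslow [9], we treat the step $\theta$ as an element of an ordered field of rational functions.

**Theorem 3** *Let $\delta A$ be the sum of an integer matrix with entries at most $2^L$ in absolute value and a real matrix of rank at most $r$. In a number of operations polynomial in $m$, $n$ and $L$, one can decide whether $\delta A$ is admissible. If it is, one also obtains $\theta^*>0$, a partition that is optimal throughout $(0,\theta^*)$, and an interior solution on that interval as rational functions of $\theta$.*

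*Proof:* Order $\mathbb R(\theta)$ so that $\theta$ is a positive infinitesimal. Over this field, $A+\theta\,\delta A$ has the form (1) with $k+1$ parameters and a remainder of rank at most $2r$. Theorems 1 and 2 solve the program in polynomially many operations of $\mathbb R(\theta)$. By (S), the degrees in $\theta$ are polynomially bounded. So each such operation costs polynomially many real operations, as in the proof of Theorem 2.

If there is no optimal solution, the primal or the dual has a Farkas certificate of infeasibility over $\mathbb R(\theta)$. It remains valid for all small real $\theta>0$, so $\delta A$ is not admissible.

Otherwise we have an interior solution over $\mathbb R(\theta)$. Cauchy's bound gives a $\theta^*>0$ below all positive zeros and poles of its nonzero levels, surpluses, prices and reduced costs. On $(0,\theta^*)$ it is an interior solution with constant supports. $\square$

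The rational function $cx(\theta)$ tells us whether the optimal value is continuous at $\theta=0$. When it is, the function also gives the directional derivative. No boundedness of the optimal solutions is assumed.

For directions of rank one, which receive most of the attention in [8], we can replace $\theta^*$ by the exact range.

**Theorem 4** *Let $\delta A=p\otimes q$ be admissible, where the column $p$ and the row $q$ are arbitrary real vectors. In a number of operations polynomial in $m$, $n$ and $L$, one can compute the largest $\bar\theta\in(0,\infty]$ such that the optimal partition is constant on $(0,\bar\theta)$.*

*Proof:* Apply Theorem 3, with $r\ge1$, to get the partition for small $\theta>0$. It is optimal at $\theta$ if and only if the primal and the dual each have a feasible solution with the supports it prescribes. We find the range of the primal condition. The dual condition is symmetric, and $\bar\theta$ is the smaller of the two ranges.

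Let $\mathcal C$ be the set of $(x,t,\kappa)$ with $\kappa>0$ such that $x$ and $Ax+pt-\kappa b$ are nonnegative and have exactly the prescribed supports. This is a relatively open convex cone. The primal condition holds at $\theta$ if and only if some point of $\mathcal C$ has $t=\theta\,qx$.

If some point of $\mathcal C$ has $t=qx=0$, the condition holds for every $\theta$. Otherwise it holds exactly on $S_+\cup S_-$, where

$$S_\pm=\{\pm t:\ (x,t,\kappa)\in\mathcal C,\ qx=\pm1\}.$$

These sets are intervals. They are disjoint, because two points giving a common value would sum to a point with $t=qx=0$. Their union contains $(0,\theta^*)$, so the image of $\mathcal C$ in the $(t,qx)$-plane is two-dimensional and therefore open. Hence both intervals are open. One of them contains $(0,\theta^*)$, and its right endpoint is the primal range.

Since $\mathcal C$ is a cone, we can test whether it meets $\{t=qx=0\}$ or $\{\pm qx>0\}$ by writing each strict inequality "$>0$" as "$\ge1$". When $S_\pm$ is nonempty, its endpoints are the values of two linear programs over the closure of its defining system.

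The matrices of all these programs are obtained by bordering $A$ with $p$, $b$ and $q$, adding unit rows, and deleting, repeating or negating rows and columns. They have the form (1) with a remainder of rank at most $r+3$, so Corollary 2.1 applies. $\square$

If the partition of Theorem 3 equals the one at $\theta=0$, then $\tau(\delta A)=\bar\theta$. Otherwise $\tau(\delta A)=0$, and $\bar\theta$ is the range of the new partition.

## 6 An Example

The example in [8] generates electricity from coal, oil and uranium, and varies the three yields. Extend it to any number of regions and periods. Add storage with a common efficiency, transmission with a common loss factor, and any number of shared capacity rows with coefficients $0,\pm1$. Finally, add one emission limit with arbitrary real coefficients. Costs, demands and capacities are unrestricted.

The matrix has the form (1) with $k=5$, $r=1$ and $L=0$. By Corollary 2.1, the model is solved in strongly polynomial time for all values of the five factors. By Theorem 3, a polynomial number of operations also gives the partition that results from a small increase in any one factor.

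The earlier bounds cited in the introduction do not give this conclusion. A yield occurs in every region and period, so its direction has large rank, and [11] does not apply. A generation activity meets a fuel row, a demand row and a capacity row, so the matrix has more than two nonzeros in some columns, and likewise in some rows. It is therefore outside the class treated in [5].

The condition number is also unbounded. Suppose coal and oil generation, with yields $\theta_1\ne\theta_2$, share one capacity row. That row and the demand row contain the submatrix

$$\begin{bmatrix}-1&-1\\ \theta_1&\theta_2\end{bmatrix}.$$

A pivot in the upper left corner changes the lower right entry from $\theta_2$ to $\theta_2-\theta_1$. Both absolute values belong to the same set $Q_{ij}$, so

$$\bar\chi^*_A\ge\sqrt{\theta_2/|\theta_2-\theta_1|}.$$

The bounds of [4, 16] thus grow without limit as the two yields approach each other, while Theorem 1 bounds $\nu(A)$ uniformly.

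## 7 Concluding Comments

A matrix change can make a linear program arbitrarily ill-conditioned. When an integer matrix is changed along a fixed number of integer directions, however, the tableau entries still occupy only polynomially many orders of magnitude, and an interior point method can skip the gaps between them.

The results have three limitations. The exponent grows with $k$ and $r$; since every matrix has at most $mn$ distinct entries, an exponent independent of $k$ in Corollary 2.2 would settle Smale's problem in full. We have not tried to make the polynomials small. Finally, we compute exact ranges only for directions of rank one. For general directions, questions about a whole interval can be harder than questions at one point: Boveroux, Carvalho, Lodi and Louveaux [3] show that optimizing the value over an interval of $\theta$ is NP-hard.
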